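# A Majorizing Measure Theorem for Oblivious Binary Embeddings with Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many bits a data-independent binary embedding needs to preserve Euclidean distances in the unit ball up to a small additive error $\alpha$, when the ambient dimension is unrestricted. The result covers arbitrary encoders and decoders, and every class of datasets that is closed under subsets and contractions. For failure probability $\delta\le 1/3$ the answer is $\alpha^{-2}(\Gamma+\log(1/\delta))$, where $\Gamma$ is a chaining functional of the class, provided that $\Gamma+\log(1/\delta)\ge(\log\log(1/\alpha))^3$. The optimum is attained by writing the binary digits of dithered Gaussian measurements with an early stopping rule, and estimating distances with an $\ell_1$ norm. Covering numbers and localized Gaussian widths do not determine the answer: they can agree up to constants at every scale for two sets whose costs differ by an unbounded factor. For a database and a query set whose Gaussian widths sum to at most $w$, we also find the leading constant. The optimal length is $(1+o(1))\,w^2\alpha^{-2}\log_2(1/\alpha)$ as $\alpha\to0$ and $w\to\infty$.

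## 1 Introduction

A binary embedding consists of an encoder $f:B_2^n\to\{\pm1\}^m$ and a decoder $D$ acting on pairs of codes. We say that it *embeds* a database $\mathcal X\subset B_2^n$ and a query set $\mathcal Y\subset B_2^n$ with error $\alpha$ if

$$
\big|D(f(x),f(y))-\|x-y\|\big|\le\alpha\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y. \tag{1}
$$

It is *oblivious* if $(f,D)$ is drawn at random without seeing the data. For Gaussian linear maps, the geometric parameter that controls the number of rows is the Gaussian width (Gordon, 1988). We ask which parameter controls the number of bits.

### 1.1 Related Work

The most studied embeddings record on which side of each of $m$ random hyperplanes a point lies, and decode by Hamming distance. For spherical sets of Gaussian width $w$, Plan and Vershynin (2014) showed that $O(w^2\alpha^{-6})$ hyperplanes preserve angles, and conjectured the rate $w^2\alpha^{-2}$. Oymak and Recht (2015) improved the upper bound. Dirksen and Stollenwerk (2020) treated Euclidean distances, with bounds in terms of covering numbers and localized widths. Dirksen, Mendelson and Stollenwerk (2022) showed that shifted Gaussian hyperplanes can require order $w^2\alpha^{-3}$ bits.

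Other methods decode differently. Jacques and Cambareri (2017) use dithered uniform quantization. Huynh and Saab (2020) use noise shaping followed by a condensation operator. Zhang and Saab (2021) condense a Sigma-Delta code into $p$ numbers and take an $\ell_1$ distance. In their last appendix they compare this scheme with a benchmark: project to $p$ dimensions, then spend $\log(1/\alpha)$ bits on each coordinate. Their volume argument shows that the second step cannot be improved if the projected vector must be reconstructed. It leaves open whether an encoder that only has to preserve distances can do better. That question is our starting point.

Lower bounds for arbitrary encoders are known for worst-case sets of $N$ points, where the order is $\alpha^{-2}\log(N/\delta)$ (Alon and Klartag, 2017; Dirksen and Stollenwerk, 2020). For general sets, the lower bound of Dirksen and Stollenwerk assumes convex quantization cells. Data-dependent compression (Indyk and Wagner, 2022) and fast quantized transforms (Korakitis and Nakos, 2026) address different questions.

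### 1.2 Methods and Contributions

A *data class* $\mathcal C$ is a nonempty collection of nonempty compact subsets of the balls $B_2^n$, $n\ge1$, that is closed under compact subsets and under 1-Lipschitz maps into these balls. Bounds on cardinality, on packing numbers, or on Gaussian width all define data classes. Any single set $T$ generates one.

Let $b(\mathcal C,\alpha,\delta)$ be the least $m$ with the following property. For every $n$ there is a random pair $(f,D)$ such that, for each $\mathcal X,\mathcal Y\in\mathcal C$ contained in $B_2^n$, (1) holds with probability at least $1-\delta$.

A *profile* is a positive sequence $\mathbf k=(k_0,\dots,k_J)$. One should think of $k_j$ as the number of bits spent at scale $2^{-j}$. With $\gamma_2$ denoting Talagrand's functional, put

$$
|\mathbf k|=\sum_j k_j,\qquad
\psi_{\mathbf k}(t)=\max_{0\le j\le J}\frac{\min(t,2^{-j})}{\sqrt{k_j}},\qquad
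\gamma_{\mathbf k}(T)=\gamma_2\big(T,\psi_{\mathbf k}(\|x-y\|)\big),
$$

$$
\Gamma_J(\mathcal C)=\inf\big\{|\mathbf k|:\ \gamma_{\mathbf k}(T)\le1\text{ for all }T\in\mathcal C\big\}. \tag{2}
$$

Our embedding uses powers of two $p=p_0,p_1,\dots,p_J$ with $p_j\in\{p_{j-1},p_{j-1}/2\}$. Let $\mathcal S=\{j\ge1:p_j=p_{j-1}/2\}$.

> **Algorithm 1: Staircase embedding**
>
> **Input:** $x\in B_2^n$.
> 1. Draw, once for all points, a standard Gaussian matrix $A\in\mathbb R^{p\times n}$ and an independent uniform $\theta\in[0,1)^p$. Set $z=Ax+\theta$.
> 2. For each $i$, write $\lfloor z_i\rfloor$ in signed unary. Then write the binary digits of the fractional part of $z_i$. Stop after $J$ digits, or just after the first digit 1 at a position in $\mathcal S$.
>
> **Output:** the concatenation, padded or cut to length $m=C\sum_jp_j$.

> **Algorithm 2: Distance recovery**
>
> **Input:** two codes, describing truncated vectors $\hat z,\hat z'\in\mathbb R^p$.
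>
> **Output:** $\frac{\sqrt{\pi/2}}{p}\|\phi(\hat z)-\phi(\hat z')\|_1$, where the staircase $\phi$ of Section 3 acts on each coordinate.

**Theorem 1.1 (Main result).** *There are absolute constants $c,C,\alpha_0>0$ such that the following holds. Let $\mathcal C$ be a data class, $\alpha\le\alpha_0$, $\delta\le1/3$, and $\Gamma=\Gamma_{\lceil\log_2(1/\alpha)\rceil}(\mathcal C)$. If $\Gamma+\log(1/\delta)\ge(\log\log(1/\alpha))^3$, then*

$$
c\,\frac{\Gamma+\log(1/\delta)}{\alpha^2}\ \le\ b(\mathcal C,\alpha,\delta)\ \le\ C\,\frac{\Gamma+\log(1/\delta)}{\alpha^2}.
$$

*The upper bound is attained by Algorithms 1 and 2, and holds without the last assumption.*

First, Theorem 1.1 loses no logarithmic factor. Its last assumption holds, for example, whenever $\delta\le\alpha$. The main difficulty in the lower bound is to show that errors forced at different scales *add up*, for an encoder with no linear structure.

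Second, this accumulation changes the answer. Section 6 gives two sets with the same metric entropy and localized widths, up to constants at every scale, whose costs differ by a factor of order at least $(\log\log(1/\alpha))^2$. It also determines the price of using one encoder for all sets of a given cost.

Third, when only the Gaussian width is known, Theorem 4.3 gives the leading constant. Gaussian projection followed by rounding is then asymptotically optimal among all oblivious embeddings.

Finally, we note the limits of these results. They concern additive error, and the lower bounds need a sufficiently large ambient dimension. The lower bound in Theorem 1.1 uses closure under contractions, so it does not address schemes that work only on congruent copies of one set. We optimize code length, not running time.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mu$ for standard Gaussian measure, $\Phi$ for the normal distribution function, and $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for the Gaussian width. The letters $c,C$ denote absolute constants, and $\asymp$ means equality up to such constants. Encoders and decoders are jointly measurable in their inputs and their randomness.

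For a metric space $(T,d)$,

$$
\gamma_2(T,d)=\inf\ \sup_{x\in T}\sum_{l\ge0}2^{l/2}\operatorname{diam}\mathcal A_l(x).
$$

The infimum is over nested partitions with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, and $\mathcal A_l(x)$ is the cell containing $x$. This quantity does not increase under subsets or contractions. By Tychonoff's theorem, it equals its supremum over finite subsets. We write $\Gamma_J(T)$ for (2) with the single set $T$, which is also its value for the class generated by $T$.

A profile is *regular* if $k_j/2\le k_{j+1}\le k_j$. In that case $\psi_{\mathbf k}(2^{-j})=2^{-j}/\sqrt{k_j}$.

**Lemma 2.1.** *Every profile $\mathbf k$ admits a regular profile $\mathbf k'$ with $|\mathbf k'|\le2|\mathbf k|$ and $\psi_{\mathbf k'}\le\psi_{\mathbf k}$. For $L\le J$, we have $\Gamma_L\le\Gamma_J\le\frac{2(J+1)}{L+1}\Gamma_L$.*

*Proof.* Take $k'_j=\max_{i\le j}2^{i-j}\min_{l\le i}k_l$. Truncating a profile decreases $\psi$. Extending a regular profile by repeating its last entry leaves $\psi$ unchanged. ∎

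### 2.2 Gaussian tools

Besides Gaussian concentration and Bernstein's inequality, we use the following results.

**(F1) Majorizing measures** (Talagrand, 1987, 2021). A centered Gaussian process with canonical metric $d$ has expected supremum $\asymp\gamma_2(T,d)$. The upper bound holds for every centered process with subgaussian increments with respect to $d$. Also,
$$\gamma_2\Big(\bigcup_{i\le M}T_i\Big)\le C\Big(\max_i\gamma_2(T_i)+\operatorname{diam}\Big(\bigcup_iT_i\Big)\sqrt{\log M}\Big).$$

**(F2) Ultrametric subsets** (Talagrand, 1987; see Mendel and Naor, 2013). Every finite metric space $(T,d)$ has a subset $S$ carrying an ultrametric $v\le d$ with $\gamma_2(S,v)\ge c\gamma_2(T,d)$.

**(F3) Entropy inequalities** (Gross, 1975; Talagrand, 1996). If $Z$ has law $\nu$, then
$$\|\mathbb EZ\|^2\le W_2(\nu,\mu)^2\le2\,\mathrm{KL}(\nu\|\mu)\le\int\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2d\nu .$$
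For an independent $G\sim\mu$ and $|\rho|\le1$, the law of $\rho Z+\sqrt{1-\rho^2}\,G$ has divergence at most $\rho^2\mathrm{KL}(\nu\|\mu)$ from $\mu$.

**(F4) Noise stability** (Neeman, 2014). Let $(G_s)$ be finitely many standard Gaussian vectors with joint covariance $M\otimes I_n$, where $M$ has nonnegative entries. Then $\mathbb P(G_s\in A_s\text{ for all }s)$ does not decrease when the $A_s$ are replaced by parallel half-spaces of the same Gaussian measures.

**(F5) Smoothing** (see Salman et al., 2019). If $0<\mu(A)<1$, then $y\mapsto\Phi^{-1}(\mu(A-y))$ is 1-Lipschitz.

**(F6) Gaussian matrices** (Gordon, 1988). Let $A\in\mathbb R^{p\times n}$ be standard Gaussian and $V\subset rB_2^n$ compact. Chevet's inequality states that
$$\mathbb E\sup_{v\in V}\|MAv\|\le C\big(r\|M\|_F+\|M\|_{op}\,w(V)\big)$$
for every fixed matrix $M$. For $r\le2$, Gordon's min–max comparison and concentration give, with probability at least $0.95$,
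$$\sup_{v\in V}\big|\|Av\|-\sqrt p\,\|v\|\big|\le w(V)+C .$$

## 3 Staircase Quantization

Put $\epsilon=2^{-J}$. Let $\Lambda_j$ be the set of real numbers whose fractional part has digit 0 at every position in $\mathcal S\cap[1,j]$. It is 1-periodic, has density $p_j/p$, and is a union of dyadic intervals of length $2^{-j}$. Define

$$
\phi(z)=\frac p{p_J}\int_0^z\mathbf 1_{\Lambda_J},\qquad
\nu(z)=\sum_{j=0}^J\frac{2^jp}{p_j}\,\mathbf 1\{\operatorname{dist}(z,\Lambda_j)\le2^{-j}\}.
$$

If $\mathcal S$ is empty, then $\phi$ is the identity, and Algorithm 2 is the $\ell_1$ estimator of Zhang and Saab applied to rounded Gaussian measurements. If $\mathcal S$ contains every position, then $\phi$ is close to a step function and each row costs $O(1)$ bits on average.

For $0<t\le1$, let $p(t)=p_j$, where $j\le J$ is the largest index with $2^{-j}\ge t$. For $t>1$, let $p(t)=p$.

**Lemma 3.1.** *For all real $z,e$ and $t>0$:*

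1. *$\int_0^1|\phi(s+e)-\phi(s)|\,ds=|e|$.*
2. *$|\phi(z+e)-\phi(z)|\le4tp/p(t)$ whenever $|e|\le t$.*
3. *$|\phi(z+e)-\phi(z)|\le8\nu(z)\max(\epsilon,|e|)^2$.*
4. *The truncation $\hat z$ in Algorithm 1 satisfies $\phi(\hat z)=\phi(\epsilon\lfloor z/\epsilon\rfloor)$. Digit $j+1$ is written only if $z\in\Lambda_j$.*

*Proof.* The function $\phi$ is nondecreasing and $\phi(z+1)=\phi(z)+1$, which gives 1. On a dyadic interval of length $2^{-j}$, $j\le J$, it increases by $0$ or by $2^{-j}p/p_j$. It is also $(p/p_J)$-Lipschitz. This gives 2.

For 3, let $t=\max(\epsilon,|e|)$ and let $j$ be the index defining $p(t)$, with $j=0$ if $t>1$. If the increment is nonzero, then the $j$-th indicator in $\nu(z)$ equals 1. Now use 2 and $t>2^{-j-1}$.

For 4, early stopping leaves a dyadic interval disjoint from $\Lambda_J$, on which $\phi$ is constant. The last assertion follows from the stopping rule. ∎

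## 4 Main Results

The next three theorems are proved in Appendices A, B and C.

**Theorem 4.1 (Upper bound).** *Let $J\ge1$ and $\delta\le1/3$. Let $\mathbf p$ be a regular profile of powers of two with $p_0\ge4^J\log(e/\delta)$. Suppose that compact sets $\mathcal X,\mathcal Y\subset B_2^n$ satisfy $\gamma_{\mathbf p}(\mathcal X),\gamma_{\mathbf p}(\mathcal Y)\le2^{-J}$. With probability at least $1-\delta$, Algorithm 1 writes at most $C|\mathbf p|$ bits for every point of $\mathcal X\cup\mathcal Y$, and Algorithm 2 has error at most $C2^{-J}$ on all pairs of these points.*

**Theorem 4.2 (Lower bound).** *Let $\mathcal C$ be a data class, $\alpha\le\alpha_0$, $\delta\le1/3$, and $J=\lceil\log_2(1/\alpha)\rceil$. Then*
$$\Gamma_J(\mathcal C)+\log(1/\delta)\le C\alpha^2\,b(\mathcal C,\alpha,\delta)+C(\log J)^2 .$$

**Theorem 4.3 (Leading constant).** *Let $b^*(w,\alpha)$ be the least length such that, in every dimension, some oblivious embedding satisfies (1) with probability at least $2/3$ for each pair of compact sets $\mathcal X,\mathcal Y\subset B_2^n$ with $w(\mathcal X)+w(\mathcal Y)\le w$. As $\alpha\to0$ and $w\to\infty$, at any relative rate,*
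$$b^*(w,\alpha)=(1+o(1))\,\frac{w^2}{\alpha^2}\log_2\frac1\alpha .$$

*Proof of Theorem 1.1.* The lower bound follows from Theorem 4.2, because the assumption absorbs $C(\log J)^2$ when $\alpha_0$ is small.

For the upper bound, let $J$ exceed $\log_2(1/\alpha)$ by a suitable constant. By Lemma 2.1 there is a regular $\mathbf k$ with $\gamma_{\mathbf k}\le1$ on $\mathcal C$ and $|\mathbf k|\le C(\Gamma+1)$. Apply Theorem 4.1 with $p_j$ the least power of two that is at least $4^J\max\{k_j,2^{-j}\log(e/\delta)\}$. ∎

## 5 Computational and Space Complexity

Algorithm 1 stores a dense $p\times n$ matrix and takes $O(pn+m)$ arithmetic operations. To evaluate $\phi(\hat z_i)$, read the digits at positions outside $\mathcal S$ as a binary fraction. If the row stopped at a digit 1 in $\mathcal S$, add one unit in the last place read. Then add the integer part. Thus Algorithm 2 takes $O(m)$ arithmetic operations.

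**Comparisons with baselines.** Table 1 lists bounds for data of Gaussian width of order $w\ge1$, at constant failure probability.

| Encoder | Sufficient length | Necessary length |
|---|---|---|
| Shifted Gaussian hyperplanes (Dirksen et al., 2022) | $w^2\alpha^{-4}$, up to logarithms | order $w^2\alpha^{-3}$ |
| Gaussian projection and rounding (from Gordon, 1988) | $O(w^2\alpha^{-2}\log(1/\alpha))$ | as in the next row |
| Arbitrary oblivious encoder (this paper) | $O(w^2\alpha^{-2}\log(1/\alpha))$ | $\Omega(w^2\alpha^{-2}\log(1/\alpha))$ |

*Table 1. Code lengths for small additive error $\alpha$ in unrestricted dimension.*

## 6 Examples

Throughout, $J=\lceil\log_2(1/\alpha)\rceil$ is large. We use the following standard consequence of (F1). If a homogeneous tree has branching numbers $N_b\ge2$ and geometrically decreasing level distances $\Delta_b$, then $\gamma_2\asymp\sum_b\Delta_b\sqrt{\log N_b}$.

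**Finite sets.** For sets of at most $N\ge2$ points, $\Gamma_J\asymp\log N$. The profile $k_j=C2^{-j}\log N$ works, and $N$ orthonormal vectors force $k_0\ge c\log N$. This recovers the known order.

**Bounded width.** For sets of width at most $w\ge1$, we have $\Gamma_J\asymp w^2J$. A constant profile works. A ball of radius $2^{-J}$ and dimension $\lfloor4^Jw^2\rfloor$ forces $k_j\ge cw^2$ for every $j$. So the rate $w^2\alpha^{-2}$ is impossible for every oblivious embedding.

**One encoder for all sets of a given cost.** Let $w\ge J$ and $\mathcal U=\{T:\Gamma_J(T)\le w^2\}$. Each member generates a class of cost $O(w^2\alpha^{-2})$ at $\delta=1/3$. However,
$$\Gamma_J(\mathcal U)\asymp w^2\log J .$$
Indeed, a regular profile of total size $4w^2$ has $k_j\le4w^2/(j+1)$, so this harmonic profile works for all of $\mathcal U$. Conversely, take $N$ points at mutual distance $2^{-j}$, with $\log N$ a small constant times $4^jw^2/(j+1)$. This set lies in $\mathcal U$: use a profile that is constant up to $j$ and halves afterwards. It forces $k_j\ge cw^2/(j+1)$ in every regular profile.

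**Entropy and localized widths do not suffice.** Let $\alpha=2^{-J}$, $J=2^B$ and $w\ge J$. For $1\le b\le B$, put $\Delta_b=2^{-2^b}$ and choose $N_b$ with $\Delta_b\sqrt{\log N_b}\asymp w2^{-b/2}$. Let $T^\times=\prod_b\{1,\dots,N_b\}$, where two points are at distance $\Delta_b$ if they first differ in coordinate $b$. Let $T^\cup$ consist of the points that differ from a fixed point in at most one coordinate. Both sets are ultrametric, so they embed isometrically in a Euclidean unit ball.

The numbers $\log N_b$ grow at least geometrically. Hence the logarithms of the covering numbers of the two sets agree up to constants at every radius. For $\Delta_b\le t<\Delta_{b-1}$, with $\Delta_0=\infty$, both sets have
$$w\big((T-T)\cap tB_2^n\big)\asymp w2^{-b/2}.$$
The lower bound comes from coordinate $b$ alone. The upper bound follows from the tree formula and concentration over the $\prod_{b'<b}N_{b'}$ clusters. For $t<\Delta_B$ both localized widths vanish.

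The set $T^\cup$ is a union of $B$ equilateral sets. The harmonic profile and (F1) give $\Gamma_J(T^\cup)\le Cw^2B$.

For $T^\times$ and a regular profile $\mathbf k$, put $x_b=2^bk_{2^b}$. Then $\gamma_{\mathbf k}(T^\times)\ge cw\sum_bx_b^{-1/2}$ and $|\mathbf k|\ge\frac12\sum_bx_b$. Hölder's inequality gives $B^3\le(\sum x_b)(\sum x_b^{-1/2})^2$, so
$$\Gamma_J(T^\times)\ge cw^2B^3 .$$
By Theorem 1.1 with $\delta=1/3$, the optimal lengths for the two generated classes differ by a factor of at least $cB^2\asymp(\log\log(1/\alpha))^2$.

## A Proof of Theorem 4.1

We split each point into a net point and a small residual, as in Oymak and Recht (2015) and Dirksen and Stollenwerk (2020).

Write $T=\mathcal X\cup\mathcal Y$, $\psi=\psi_{\mathbf p}$, $u=\log(e/\delta)$ and $z(x)=Ax+\theta$. Regularity gives $\psi\le p^{-1/2}\le\epsilon/\sqrt u$ and $p_J\ge2^Ju$. By (F1) there are nested partitions of $T$ whose Euclidean cell diameters $\Delta_l(x)$ satisfy

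$$
\sum_l2^{l/2}\psi(\Delta_l(x))\le C\epsilon\qquad(x\in T). \tag{3}
$$

Choose a representative $\pi_l(x)$ in each cell. Let $2^{l_1}=p_J$, and put $\pi=\pi_{l_1}$.

For $\epsilon\le t\le2$, regularity gives $\psi(t)\ge c\sqrt{\epsilon t/p_J}$. Thus (3) implies $\Delta_{l_1}\le C\epsilon$. For $t\le C\epsilon$ we have $\psi(t)\ge ct/\sqrt{p_J}$. Chaining from level $l_1$ therefore shows that $\mathcal R=\{x-\pi(x):x\in T\}$ satisfies

$$
\mathcal R\subset C\epsilon B_2^n,\qquad w(\mathcal R)\le C\epsilon\sqrt{p_J}. \tag{4}
$$

Also $w(T)\le C\epsilon\sqrt p$, because $\psi(t)\ge t/(2\sqrt p)$ on $[0,2]$.

**Net points.** Define
$$Z(x,y)=\frac1p\|\phi(z(x))-\phi(z(y))\|_1-\sqrt{2/\pi}\,\|x-y\| .$$
By Lemma 3.1(1), $\mathbb EZ(x,y)=0$.

Let $\|x-x'\|=t$. Replacing $x$ by $x'$ changes the $i$-th summand by at most $V=|\phi(z_i(x))-\phi(z_i(x'))|$. Write $(A(x-x'))_i=tg$, where $g$ is standard normal. Lemma 3.1 gives $\mathbb E[V\mid A]=t|g|$ and $V\le4(1+|g|)tp/p(t)$. Hence $\mathbb EV^k\le k!\,t\,(Ctp/p(t))^{k-1}$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-v}$,

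$$
|Z(x,y)-Z(x',y)|\le Cs\Big(1+\sqrt{v/p(t)}\Big),\qquad s:=t\sqrt{v/p(t)}\le2\sqrt v\,\psi(t). \tag{5}
$$

Let $l_0\le l_1$ be the least index with $2^{l_0}\ge u$. Chain both arguments of $Z$ through $\pi_0,\pi_{l_0},\pi_{l_0+1},\dots,\pi_{l_1}$. Use $v=C2^l$ for links into level $l$. A union bound makes (5) hold for all links with probability at least $1-\delta/2$.

The first link has $s\le C\epsilon$, since $\psi\le\epsilon/\sqrt u$. By (3), the values of $s$ on the later links sum to at most $C\epsilon$. The factor $\sqrt{v/p(t)}$ is bounded: it equals $s/t\le C$ when $t\ge\epsilon$, and $v\le Cp_J$ handles $t<\epsilon$. Since $Z$ vanishes on the diagonal, $|Z|\le C\epsilon$ on $\pi(T)\times\pi(T)$.

**Residuals.** Fix $x_0\in\pi(T)$. The vector $z(x_0)$ modulo 1 is uniform and independent of $A$. Let $N_j$ count the rows with $\operatorname{dist}(z_i(x_0),\Lambda_j)\le2^{-j}$. It is binomial with mean at most $3p_j$. So $N_j\le Cp_j$ for all $j$, except with probability $(J+1)e^{-10p_J}$.

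On this event, the weights $\nu_i=\nu(z_i(x_0))$ satisfy
$$\sum_i\nu_i\le Cp/\epsilon,\qquad\max_i\nu_i\le2p/(\epsilon p_J).$$
Conditional on these weights, $A$ is still standard Gaussian. By (4), (F6) and concentration,

$$
\sup_{v\in\mathcal R}\sum_i\nu_i(Av)_i^2\le C\epsilon p \tag{6}
$$

except with probability $e^{-10p_J}$. Take a union bound over the at most $2^{p_J}$ net points. The same tools give $\sup_{\mathcal R}\|Av\|\le C\epsilon\sqrt p$ and $\sup_T\|Ax\|\le C\sqrt p$. Since $p_J\ge2^Ju$, all these events together fail with probability at most $\delta/2$.

For $x\in T$, put $e=A(x-\pi(x))$ and take $x_0=\pi(x)$. Lemma 3.1(3), Lemma 3.1(4) and (6) give
$$\frac1p\|\phi(\hat z(x))-\phi(z(x_0))\|_1\le\frac Cp\sum_i\nu_i(\epsilon^2+e_i^2)\le C\epsilon .$$
Together with $\|x-x_0\|\le C\epsilon$ and the estimate on net points, this proves the error bound.

**Code length.** The integer parts cost $\sum_i(|z_i|+C)\le Cp$ bits. If $z_i(x)\in\Lambda_j$, then either row $i$ is counted in $N_j$, or $|e_i|>2^{-j}$. For each row, the second alternative occurs for at most $1+|e_i|/\epsilon$ indices $j\le J$. The number of fractional digits is therefore at most
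$$\sum_jN_j+p+\|e\|_1/\epsilon\le C|\mathbf p| . \qquad ∎$$

## B Proof of Theorem 4.2

We assign a profile to an arbitrary encoder by running Brownian motion to its input. If the data class is too large for this profile, we construct a perturbed query that the decoder must classify both as near and as far.

The martingale below is Föllmer's drift (see Lehec, 2013). The choice of a time at which it barely moves is a version of the pinning argument (Montanari, 2008). The reduction to testing Gaussian correlations follows Hadar et al. (2019).

### B.1 Setup and three lemmas

Put
$$L=\lfloor J/5\rfloor,\qquad\sigma=2^{-L},\qquad h=\sigma^4,\qquad\beta=24\alpha,\qquad t_j=1-\tfrac124^{-j}.$$
Thus $\sigma\asymp\alpha^{1/5}$ and $\beta^2\le h$. All $o(\cdot)$ terms in this appendix refer to $\alpha\to0$, uniformly in the other parameters.

We shall prove, for a small absolute constant $\delta_0$, that

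$$
m\ge b(\mathcal C,\alpha,\delta_0)\quad\text{and}\quad\kappa:=\alpha^2m\ge(\log J)^2\qquad\Longrightarrow\qquad\Gamma_L(\mathcal C)\le C\kappa. \tag{7}
$$

**Lemma B.1.** *Let $(g_s)$ be finitely many centered jointly Gaussian variables with common variance $v^2>0$ and nonnegative correlations. Suppose $\mathbb E\max_sg_s\ge va$ with $a>0$. Let $(G_s)$ have $n$ independent copies of this process as coordinates. If $\mathbb P(G_s\in A)\ge\Phi(-a/2)$, then some $G_s$ lies in $A$ with probability at least $1-e^{-a^2/8}$.*

*Proof.* Apply (F4) to the complement of $A$. The probability of missing $A$ is at most $\mathbb P(\max_sg_s\le va/2)\le e^{-a^2/8}$. ∎

The next lemma is the usual second moment bound for Gaussian mixtures (Ingster and Suslina, 2003).

**Lemma B.2.** *Let $\zeta$ be a bounded random vector, and let $Y\sim\mu$ be independent of $\zeta$ and a $\sigma$-field $\mathcal H$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\mathcal H$. For events $\mathcal E(y)$ determined by $\mathcal H$ and $y$,*
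$$\mathbb P(\mathcal E(Y+\zeta))^2\le\mathbb P(\mathcal E(Y))\ \mathbb Ee^{\langle\zeta,\zeta'\rangle}.$$

*Proof.* The likelihood ratio is $\mathbb E[e^{\langle\zeta,y\rangle-\|\zeta\|^2/2}\mid\mathcal H]$. Its second moment is $\mathbb Ee^{\langle\zeta,\zeta'\rangle}$. Apply Cauchy–Schwarz. ∎

Call $\mathbf k=(k_0,\dots,k_L)$ *balanced* if it has integer entries and
$$|\mathbf k|\le13m,\qquad k_0\ge m,\qquad k_j\ge m/(L+1),\qquad k_{j+1}\ge k_j/2 .$$
The numbers $\rho_j=2^{-j}/\sqrt{k_j}$ then satisfy $\rho_0\le m^{-1/2}$ and $\rho_{j+1}\le\rho_j/\sqrt2$.

Given a finite ultrametric space $(S,d)$ with $d\le1$, let $(g^s_t)_{0\le t\le1}$ be its *tree Brownian motion*. The paths $g^s$ and $g^{s'}$ coincide until time $1-d(s,s')^2/2$ and evolve independently afterwards. A *level-$j$ node* is a closed ball of radius $2^{-j}$. Its points share one path until time $t_j$.

**Lemma B.3.** *There is an absolute constant $C_1$ with the following property. Suppose that $\kappa\ge(\log J)^2$, that $\mathbf k$ is balanced, and that a finite set $T$ has $\gamma_{\mathbf k}(T)\ge C_1\alpha$. Then there are a subset $S\subset T$, an ultrametric $d(s,s')\le\min(\|s-s'\|,1)$ on $S$, levels $0\le\ell_1<\dots<\ell_R\le L$, and numbers $a_1\ge\sqrt\kappa$, $a_{i+1}\ge2a_i$, such that the following hold with $\tau_i=t_{\ell_i}$ and $\tau_{R+1}=1$:*

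1. *$S$ is a single level-$\ell_1$ node.*
2. *Every level-$\ell_i$ node $v$ satisfies $\mathbb E\max_{s\in v}(g^s_{\tau_{i+1}}-g^s_{\tau_i})\ge2^{-\ell_i}a_i$.*
3. *$\sum_i\rho_{\ell_i}a_i\ge2000\alpha$.*

*Proof.* Apply (F2) to the metric $\psi_{\mathbf k}(\|s-s'\|)$. Take the least preimage under $\psi_{\mathbf k}$ of each resulting distance, and round it down to a power of two. This gives $S$ and an ultrametric $d\le\min(\|s-s'\|,1)$ with $\gamma_2(S,\psi_{\mathbf k}\circ d)\ge cC_1\alpha$.

*Blocks.* Put $j_0=0$, and let $j_{b+1}$ be the first index in $(j_b,L]$ with $k_j<k_{j_b}/2$. There are $B\le C\log J$ such indices, and $k_{j_{b+1}}\ge k_{j_b}/4$. Block $b$ is the time interval $[t_{j_b},t_{j_{b+1}}]$, with the last block ending at 1. Let $h^s_b$ be the increment of $g^s$ over block $b$, and set
$$H_s=\sum_bh^s_b/\sqrt{k_{j_b}} .$$
If the paths of $s$ and $s'$ split in block $b$, then
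$$\psi_{\mathbf k}(d(s,s'))^2\le2d(s,s')^2/k_{j_b}\le2\,\mathbb E(H_s-H_{s'})^2 .$$
By (F1), $\mathbb E\max_SH\ge cC_1\alpha$.

*Types.* Define $a_b(s)$ backwards in $b$. Consider the points $s'$ in the level-$j_b$ node of $s$ that satisfy $a_{b'}(s')=a_{b'}(s)$ for all $b'>b$. Round $2^{j_b}\mathbb E\max_{s'}h_b^{s'}$ down to an element of
$$\{0\}\cup\{2^i\sqrt\kappa:0\le i\le J\},$$
and call the result $a_b(s)$.

This partitions $S$ into at most $(J+2)^B$ sets $S_a$, indexed by vectors $a=(a_b)$. Two points in one level-$j_b$ node that agree in all coordinates after $b$ agree in every coordinate. So for $s\in S_a$, the maximum defining $a_b$ is exactly over the intersection of its node with $S_a$.

We claim that some nonempty $S_a$ has $\sum_b\rho_{j_b}a_b\ge8000\alpha$. If an entry equals $2^J\sqrt\kappa\ge\sqrt m$, then this sum is at least $\sigma/\sqrt{13}$, which suffices for small $\alpha$. Otherwise every node of $S_a$ has $\mathbb E\max h_b\le2^{-j_b}(2a_b+\sqrt\kappa)$. We show that in this case

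$$
\mathbb E\max_{S_a}H\le C\sum_b\rho_{j_b}(a_b+\sqrt\kappa). \tag{8}
$$

Fix a level-$j_b$ node and a child $v$ at level $j_{b+1}$. Let $V_v$ be the maximum over $v\cap S_a$ of the part of $H$ after block $b$. By concentration, $V_v-\mathbb EV_v$ is subgaussian with parameter $C\rho_{j_{b+1}}\le C2^{-j_{b+1}}/\sqrt{k_{j_b}}$. Distinct children split no later than $t_{j_{b+1}-1}$, so
$$\mathbb E(h_b^v-h_b^{v'})^2\ge3\cdot4^{-j_{b+1}} .$$
Thus the increments of the centered process $h_b^v/\sqrt{k_{j_b}}+V_v-\mathbb EV_v$ are subgaussian with respect to a constant times the canonical metric of $h_b^v/\sqrt{k_{j_b}}$. By (F1), its expected maximum is at most $C\rho_{j_b}(a_b+\sqrt\kappa)$. Backward induction on $b$ proves (8).

Concentration over the types now gives
$$\mathbb E\max_SH\le\max_a\mathbb E\max_{S_a}H+C\rho_0\log J .$$
Both $\rho_0\log J$ and $\sum_b\rho_{j_b}\sqrt\kappa$ are at most $C\alpha$. The claim follows when $C_1$ is large.

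*Pruning.* For this type, keep the blocks at which $a_b$ is positive and exceeds every earlier entry. The kept values at least double at each step. Since the $\rho_{j_b}$ decrease geometrically, the kept blocks carry at least a quarter of $\sum_b\rho_{j_b}a_b$.

Let $\ell_i$ be their starting levels, and extend each kept block to the start of the next one, or to time 1. By Jensen's inequality, this does not decrease the expected maximum. Finally, replace $S$ by one level-$\ell_1$ node of $S_a$. ∎

### B.2 The profile of an encoder

Suppose that the hypotheses of (7) hold but $\Gamma_L(\mathcal C)>13C_1^2\kappa$. By rescaling profiles, each balanced $\mathbf k$ admits a finite $T_{\mathbf k}\in\mathcal C$ with $\gamma_{\mathbf k}(T_{\mathbf k})\ge C_1\alpha$. There are finitely many balanced profiles. Fix the output of Lemma B.3 for each of them. Then choose $n$ large enough for the Gaussian distance approximations in B.3 to hold for all these outputs.

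Let $(f,D)$ be an embedding of length $m$ in dimension $n$, with failure probability $\delta_0$. Extend $f$ by a constant outside the ball, and put $q(x)=f(x/(3\sqrt n))$.

Let $(X_t)$ be an independent Brownian motion in $\mathbb R^n$. Write $X=X_1$ and $q=q(X)$. Let $\mathcal F_t$ be generated by $(f,D)$ and the path up to time $t$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $q$. Define

$$
\xi_t=\frac{\mathbb E[X-X_t\mid\mathcal G_t]}{1-t}=\frac{\mathbb E[X_{t'}-X_t\mid\mathcal G_t]}{t'-t}\qquad(t<t'\le1).
$$

The equality is the Brownian bridge formula. It also shows that $\xi_t$ is a $\mathcal G_t$-martingale. Moreover, $\xi_t=\nabla\log P_t(X_t)$, where $P_t(x)$ is the probability that the motion started from $x$ at time $t$ produces the observed code.

By (F3),
$$(t'-t)\,\mathbb E\|\xi_t\|^2\le2\big(H(q\mid\mathcal F_t)-H(q\mid\mathcal F_{t'})\big).$$
Since $t_{j+1}-t_j=\frac384^{-j}$, the numbers $I_j=4^{-j}\mathbb E\|\xi_{t_j}\|^2$ satisfy $\sum_jI_j\le4m$. Hence

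$$
k_j=\Big\lceil\max_{i\le j}2^{i-j}\Big(I_i+\frac m{L+1}+m\mathbf 1_{i=0}\Big)\Big\rceil\qquad(0\le j\le L)
$$

is a balanced profile with $k_j\ge I_j$. Take the corresponding $S,\ell_i,\tau_i,a_i$.

For $t\le1/2$ we have $\mathbb E\|\xi_t\|^2\le4m$. Divide $[0,1/4]$ into intervals of length $h$. By orthogonality of martingale increments, one of them, say $[r,r+h]$, satisfies

$$
\mathbb E\|\xi_{r+h}-\xi_r\|^2\le16mh. \tag{9}
$$

The vector $Y^*=(X_{r+\beta^2}-X_r)/\beta$ is standard Gaussian and has correlation $\beta$ with $X$. Let $Y\sim\mu$ be independent of everything else.

### B.3 A Lipschitz test

Let $(X^s)_{s\in S}$ and $(G^s)_{s\in S}$ be the endpoints of two independent $n$-dimensional tree Brownian motions. We take the first to include $(X_t)$ as one of its paths. Put
$$W=\mathbb E\max_sg_1^s\ge\sigma\sqrt\kappa,\qquad\omega=\max(W/2,\omega_0),$$
where $\omega_0$ is a large absolute constant.

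Every set of measure at least $\Phi(-\omega)$ contains some $G^s$ with probability at least $c_0=\Phi(-\omega_0)$. This follows from Lemma B.1 if $\omega=W/2$, and by using one point otherwise. Choose $\delta_0$ so that $2\delta_0/c_0\le10^{-3}$.

For a code $q$, let
$$\mathcal N(q)=\{y:D(q,q(y))<\sqrt2/3-2\alpha\}.$$
Let $F(q,y)$ be $\Phi^{-1}\big(\mu(\sqrt2\,\mathcal N(q)-y)\big)$, clipped to $[-\omega,\omega]$. By (F5), $F$ is 1-Lipschitz in $y$. We claim that

$$
\mathbb P\big(\max_sF(q(X^s),Y)>-\omega\big)\le10^{-3},\qquad\mathbb P\big(F(q,Y^*)<\omega\big)\le10^{-3}. \tag{10}
$$

For the first inequality, consider the database $\{X^s/(3\sqrt n)\}$ and the queries $\{(Y+G^s)/(3\sqrt{2n})\}$. With probability tending to 1 as $n\to\infty$, both sets lie in the unit ball and are 1-Lipschitz images of $S$. They then belong to $\mathcal C$. All cross distances tend to $\sqrt2/3$.

Thus, except with probability $2\delta_0$, no $(Y+G^{s'})/\sqrt2$ lies in any $\mathcal N(q(X^s))$. But if $F(q(X^s),Y)>-\omega$ for some $s$, one of them does with conditional probability at least $c_0$.

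For the second inequality, use the single database point $X/(3\sqrt n)$ and replace $Y$ by $Y^*$. The cross distances tend to $\frac13\sqrt{2-\sqrt2\beta}\le\sqrt2/3-4\alpha$. Apply the same argument to the complement of $\mathcal N(q)$.

### B.4 The perturbed query

Call $i$ *tame* if $\|\xi_{\tau_i}\|\le5/\rho_{\ell_i}$. Each index fails to be tame with probability at most $1/25$. Let $\Omega$ be the event that the tame indices carry at least half of $\sum_i\rho_{\ell_i}a_i$ and that $\|\xi_{r+h}\|\le10\sqrt m$. Markov's inequality gives $\mathbb P(\Omega)\ge0.88$.

On $\Omega$, give the tame indices weights $\lambda_i$ proportional to $\rho_{\ell_i}a_i$, with total weight $\beta$. Set all other weights to zero, and set every weight to zero outside $\Omega$. Define
$$\zeta=\sum_i\lambda_i\xi_{\tau_i},\qquad N=20\beta\sqrt m/\sigma .$$
By Lemma B.3(3) and the definition of tameness,

$$
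\lambda_i\|\xi_{\tau_i}\|\le a_i/8,\qquad\sum_{l\le i}\lambda_l\|\xi_{\tau_l}\|\le a_i/4,\qquad\sum_l\lambda_l\|\xi_{\tau_l}\|\le N. \tag{11}
$$

The weights depend on the whole path, so we need a bound that allows arbitrary dependence. Suppose that $V$ is a convex combination, with random weights, of $0,\beta V_1,\dots,\beta V_R$. Suppose also that $\mathbb E[e^{\langle V_i,z\rangle}\mid\mathcal H]\le e^{C\|z\|^2/h}$ for all $i$ and $z$. Convexity gives
$$e^{J\langle V,z\rangle}\le1+\sum_ie^{J\beta\langle V_i,z\rangle}.$$
Therefore, by Jensen's inequality, for $\|z\|\le2N$,

$$
\mathbb E[e^{\langle V,z\rangle}\mid\mathcal H]\le\chi:=(R+1)^{1/J}\exp(CJ\beta^2N^2/h). \tag{12}
$$

Here $\log\chi\le o(1)+CJ\alpha^2\sigma^{-8}\cdot\sigma^2\kappa$. Since $\sigma\asymp\alpha^{1/5}$ and $\omega\ge\sigma\sqrt\kappa/2$, we obtain

$$
\log\chi=o(\omega^2),\qquad\log\chi=o(\kappa). \tag{13}
$$

### B.5 The perturbed query looks far

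We show that

$$
\mathbb P\big(F(q,Y+\zeta)>0\big)\le0.1. \tag{14}
$$

For fixed $(f,D)$ and $y$, put $A_{R+1}(y)=\{x:F(q(x),y)>0\}$. Define, backwards in $i$,
$$A_i(y)=\big\{x:\ \mathbb P\big(x+X_{\tau_{i+1}}-X_{\tau_i}\in A_{i+1}(y)\big)\ge\Phi(-a_i/2)\big\},$$
where the probability is over the Brownian increment only.

Suppose that the common position of a level-$\ell_i$ node at time $\tau_i$ lies in $A_i(y)$. The next increments have variance at most $4^{-\ell_i}$ and nonnegative correlations. By Lemmas B.1 and B.3(2), some descendant enters $A_{i+1}(y)$ at time $\tau_{i+1}$, except with probability $e^{-a_i^2/8}$.

Put $M(y)=\max_sF(q(X^s),y)$ and $\mathcal W=\{y:X_{\tau_1}\in A_1(y)\}$. Choosing descendants successively shows that, given $\mathcal F_{\tau_1}$, each $y\in\mathcal W$ has $M(y)>0$ with probability at least $1-\sum_ie^{-a_i^2/8}\ge3/4$. By Markov's inequality, $\mu(M>0)\ge\mu(\mathcal W)/2$ with conditional probability at least $1/2$.

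On the other hand, (10) shows that $\mu(M=-\omega)\ge1/2$ with probability at least $0.998$. Since $M$ is 1-Lipschitz, this implies $\mu(M>0)\le e^{-\omega^2/2}$. Consequently,

$$
\mathbb P\big(\mu(\mathcal W)>2e^{-\omega^2/2}\big)\le0.004. \tag{15}
$$

Outside the event in (15), $F(q,y)>0$ implies one of the following events:

$$
\begin{aligned}
\mathcal E_0(y)&=\{y\in\mathcal W,\ \mu(\mathcal W)\le2e^{-\omega^2/2}\},\\
\mathcal E_i(y)&=\{X_{\tau_i}\notin A_i(y),\ X_{\tau_{i+1}}\in A_{i+1}(y)\},\qquad1\le i\le R.
\end{aligned}
$$

For the independent query $Y$, their probabilities are at most $2e^{-\omega^2/2}$ and $e^{-a_i^2/8}$, respectively.

Apply Lemma B.2 to $\mathcal E_i$ with $\mathcal H=\mathcal F_{\tau_{i+1}}$. Split $\zeta=\zeta_\le+\zeta_>$ according to whether $l\le i$ or $l>i$. For $l>i$, Jensen's inequality gives
$$\mathbb E[e^{\langle\xi_{\tau_l},z\rangle}\mid\mathcal H]\le e^{\|z\|^2/(2(1-\tau_l))}\le e^{\|z\|^2/h}.$$
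So (12) applies to $\zeta_>$. Now write
$$\langle\zeta,\zeta'\rangle=\langle\zeta_\le,\zeta'_\le\rangle+\langle\zeta_>,\zeta'\rangle+\langle\zeta_\le,\zeta'_>\rangle .$$
The first term is at most $a_i^2/16$ by (11), where we put $a_0=0$. Cauchy–Schwarz, conditional independence and (12) handle the other two terms. We get $\mathbb Ee^{\langle\zeta,\zeta'\rangle}\le e^{a_i^2/16}\chi$.

The probability in (14) is therefore at most
$$0.004+\big(2\chi e^{-\omega^2/2}\big)^{1/2}+\sum_{i\ge1}\big(\chi e^{-a_i^2/16}\big)^{1/2}.$$
By (13), this is at most $0.1$ when $\omega_0$ is large and $\alpha$ is small.

### B.6 The perturbed query looks near

Given $\mathcal G_r$, the density of $Y^*$ with respect to $\mu$ is $P_{r+\beta^2}(X_r+\beta y)/P_r(X_r)$. Its density with respect to $N(\beta\xi_r,I)$ thus has logarithmic gradient $\beta(\xi_{r+\beta^2}-\xi_r)$ at $Y^*$. By (F3) and (9), the expected squared $W_2$ distance between these two laws is at most
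$$16\beta^2mh=O(\sigma^4\kappa)=o(\omega^2).$$
Put $\bar F=\int F(q,y+\beta\xi_r)\,d\mu(y)$. By (10), $\mathbb E\bar F\ge(0.998-o(1))\omega$. Since $\bar F\le\omega$,

$$
\mathbb P(\bar F\ge0.9\omega)\ge0.97. \tag{16}
$$

For $r+h\le t\le t_L$, define
$$U_t=\frac{X_t-X_r}{t-r},\qquad V_t=\frac{X-X_t}{1-t}-U_t .$$
The Gaussian vectors $V_t$ and $U_t-U_{r+h}$ are centered, and have variance at most $C/h$ in each direction. They are independent of $\mathcal F_r$ and uncorrelated with $X-X_r$. Hence they are independent of $\mathcal G_r$. We have
$$\xi_t-\xi_{r+h}=\mathbb E[V_t\mid\mathcal G_t]-\mathbb E[V_{r+h}\mid\mathcal G_{r+h}]+(U_t-U_{r+h}).$$
The inequalities of Hölder and Jensen therefore give
$$\mathbb E\big[e^{\langle\xi_t-\xi_{r+h},z\rangle}\mid\mathcal G_r\big]\le e^{C\|z\|^2/h}.$$

Thus (12), with $\mathcal H=\mathcal G_r$, applies to $\Xi=\sum_i\lambda_i(\xi_{\tau_i}-\xi_{r+h})$. Also $\|\Xi\|\le2N$, so $\mathbb Ee^{\langle\Xi,\Xi'\rangle}\le\chi$. Gaussian concentration and Lemma B.2 yield

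$$
\mathbb P\big(F(q,Y+\Xi+\beta\xi_r)<\bar F-\omega/2\big)\le\big(\chi e^{-\omega^2/8}\big)^{1/2}\le0.01. \tag{17}
$$

On $\Omega$ the weights sum to $\beta$, so
$$\zeta=\Xi+\beta\xi_r+\beta(\xi_{r+h}-\xi_r).$$
By (9), the last term has norm at most $\omega/10$ with probability $1-o(1)$. Combining this with (16), (17) and $\mathbb P(\Omega)\ge0.88$ gives
$$\mathbb P\big(F(q,Y+\zeta)\ge0.3\omega\big)\ge0.8 .$$
This contradicts (14) and proves (7).

### B.7 Conclusion

Taking the median of a constant number of independent copies reduces failure probability $1/3$ to $\delta_0$. Pad the code, if necessary, to length $\alpha^{-2}(\log J)^2$. Then (7) and Lemma 2.1 give
$$\Gamma_J(\mathcal C)\le C\alpha^2b(\mathcal C,\alpha,\delta)+C(\log J)^2 .$$

It remains to bound $\log(1/\delta)$. By the median argument we may assume $\delta\le\delta_0$. Use the singletons $X/(3\sqrt n)$ and $Y/(3\sqrt n)$, where $X,Y$ are standard Gaussian. For large $n$, the event $Y\in\mathcal N(q(X))$ has probability at least $1/2$ when their correlation is $\beta$. It has probability at most $2\delta$ when they are independent.

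By (F3), the divergence between the two laws of $(f,D,q(X),Y)$ is at most $\beta^2m\log2$. Data processing gives
$$\beta^2m\log2\ge\tfrac12\log\frac1{2\delta}-\log2 .$$
Hence $\log(1/\delta)\le C\alpha^2m$. ∎

## C Proof of Theorem 4.3

Fix $0<\eta\le1/100$. We take $\alpha$ small and $w$ large in terms of $\eta$.

**Upper bound.** Let $p=\lceil(1+3\eta)^2w^2/\alpha^2\rceil$. Since $w(\mathcal X-\mathcal Y)\le w$, (F6) shows that $\|A(x-y)\|/\sqrt p$ has uniform error at most $(1-\eta)\alpha$ with probability at least $0.95$. With probability at least $0.9$, we also have $\|Ax\|\le C\sqrt p$ on $\mathcal X\cup\mathcal Y$.

Round $Ax$ to the grid $\eta\alpha\mathbb Z^p$. This adds at most $\eta\alpha$ to the error. By a volume estimate, at most $(C/(\eta\alpha))^p$ grid points can occur. Thus $p\log_2(C/(\eta\alpha))+1$ bits suffice.

**Lower bound.** The hard sets are small balls of high dimension, as in the lower bound for hyperplanes of Dirksen, Mendelson and Stollenwerk (2022). Suppose that
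$$m\le(1-20\eta)\,w^2\alpha^{-2}\log_2(1/\alpha).$$
Fix deterministic maps $(f,D)$, and now put $q(x)=f(x/(2\sqrt n))$.

Let $\mathbb P_\varrho$ be the law of two standard Gaussian vectors $X,Y$ with correlation $\varrho$. After scaling by $1/(2\sqrt n)$, their distance tends to $d(\varrho)=\frac12\sqrt{2-2\varrho}$ as $n\to\infty$. Put
$$\varrho_0=\cos\eta,\qquad\beta=2(1+\eta)\alpha,\qquad\varrho_\pm=\varrho_0\pm\beta\sin\eta .$$
Then $|d(\varrho_\pm)-d(\varrho_0)|=(1+o(1))(1+\eta)\cos(\eta/2)\,\alpha>\alpha$.

One of the events $D(q(X),q(Y))\le d(\varrho_0)$ and $D(q(X),q(Y))\ge d(\varrho_0)$ has $\mathbb P_{\varrho_0}$-probability at least $1/2$. Call it $\mathcal B$. Choose $\varrho\in\{\varrho_-,\varrho_+\}$ so that $\mathcal B$ is an incorrect answer at distance $d(\varrho)$. The set
$$E=\{x:\mathbb P_{\varrho_0}(\mathcal B\mid X=x)\ge1/4\}$$
has $\mu(E)\ge1/4$.

*A time interval with little information.* Run a Brownian motion $(X_t)$ with endpoint $X$, and let $Q$ denote conditioning on $X\in E$. Consider the consecutive intervals $[t,t']$ given by
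$$1-t=\alpha^{2\eta}(1-\eta)^j\ge\alpha^{2-2\eta},\qquad t'-t=\eta(1-t),\qquad j=0,1,\dots$$
There are $M\ge2(1-3\eta)\eta^{-1}\log(1/\alpha)$ of them.

Under $Q$, the expected divergence of the path given $q(X)$ from Wiener measure is at most $m\log2+\log4$. By the chain rule, one interval has a normalized increment $Z=(X_{t'}-X_t)/\sqrt{t'-t}$ with

$$
\mathbb E_Q\,\mathrm{KL}\big(Q(Z\mid X_t,q(X))\,\|\,\mu\big)\le(m\log2+\log4)/M. \tag{18}
$$

*Changing the correlation.* Put
$$Y=(\varrho/t)X_t+bG,\qquad b=\sqrt{1-\varrho^2/t}=(1+o(1))\sin\eta .$$
If $G\sim\mu$ is independent of the path, then $(X,Y)$ has law $\mathbb P_\varrho$. Instead take $G=\rho Z+\sqrt{1-\rho^2}\,G'$, where $G'\sim\mu$ is independent and
$$\rho=\frac{\varrho_0-\varrho}{b\sqrt{t'-t}}=o(1).$$
Then $(X,Y)$ has law $\mathbb P_{\varrho_0}$. Let $Q$ now denote this second construction conditioned on $X\in E$.

By (F3) and (18), the divergence of the $Q$-law of $(X_t,q(X),G)$ from its law in the first construction is at most
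$$K=\log4+\rho^2(m\log2+\log4)/M .$$

Draw $(X_t,G,q)$ from $Q$. Then draw $X'$ from $N(X_t,(1-t)I)$ conditioned on $q(X')=q$. Given $(X_t,G)$, the expected divergence of $X'$ from $N(X_t,(1-t)I)$ is at most $K$, by the chain rule. So (F3) couples $X'$ with a vector $X''$ having this Gaussian conditional law, such that
$$\mathbb E\|X'-X''\|^2\le2(1-t)K\le\frac{(1+o(1))\beta^2m}{(1-3\eta)\log_2(1/\alpha)}+o(1)\le4(1-10\eta)w^2 .$$
By Markov's inequality, $\|X'-X''\|\le2(1-2\eta)w$ with probability at least $6\eta$.

The pair $(q(X'),Y)$ has the $Q$-law of $(q(X),Y)$. By the definition of $E$ and Gaussian concentration, with probability at least $1-\eta$ one can move $Y$ by at most a constant $C_\eta$ so that $(X',Y)$ lands in $\mathcal B$.

The law of $(X'',Y)$ has density at most 4 with respect to $\mathbb P_\varrho$. Hence, with $\mathbb P_\varrho$-probability at least $\eta$, the pair $(X,Y)$ can be moved into $\mathcal B$ by displacements of lengths at most $2(1-2\eta)w$ and $C_\eta$. Gaussian concentration raises this probability to $0.99$ after both lengths are increased by another constant depending on $\eta$. For large $w$, the resulting lengths are at most $2(1-\eta)w$ and $2\eta w$.

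*The hard sets.* Let $\mathcal X$ and $\mathcal Y$ be the balls centered at $X/(2\sqrt n)$ and $Y/(2\sqrt n)$, with radii $(1-\eta)w/\sqrt n$ and $\eta w/\sqrt n$. Their widths sum to at most $w$. As $n\to\infty$, with probability tending to 1 they lie in the unit ball, and all their cross distances tend to $d(\varrho)$.

Thus, for large $n$, every deterministic $(f,D)$ fails with probability at least $0.98$ for one of the two choices of $\varrho$. Choosing $\varrho$ uniformly at random, every oblivious embedding fails with probability at least $0.49>1/3$ on some admissible pair of sets. Letting $\eta\to0$ completes the proof. ∎
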